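# Federated Matrix Gaussian Mechanisms: Three Participants Realize Every Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Matrix Gaussian Mechanism (MGM) perturbs an $m\times n$ query with noise whose covariance is a Kronecker product. A federation breaks this structure twice: aggregation adds covariances, and repetition adds their inverses. We ask which Gaussian mechanisms a federation of MGMs can realize, and find a threshold at three participants. With $m\le n$, any $k\ge3$ participants realize every Gaussian mechanism exactly, and $\Theta(m+m^2/k)$ rounds are necessary and sufficient. Two participants lose a worst-case factor $\Theta(m)$ in squared error even with unlimited rounds. For every $k$ and every number of rounds, we determine the worst-case loss up to a constant if $k\le2$, and up to one logarithm otherwise. The same threshold governs the number of honest participants under collusion.

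## 1 Introduction

Gradients and features in learning systems are matrices, and it is natural to protect them with matrix-valued noise. The MGM of Yang *et al.* [1] specifies such noise by a row covariance $A$ and a column covariance $B$, and measures utility through a task $W_1f(X)W_2^\top$. In their horizontal federated learning scheme, each participant runs an MGM and a server aggregates the results.

However, $A\otimes B$ has only $O(m^2+n^2)$ parameters, whereas a general covariance has about $m^2n^2/2$. This costs nothing when only the Frobenius sensitivity is known [3]. When more is known about how a record can change the query, the best Gaussian noise can be far from a Kronecker product.

The federation itself offers a way out, since neither sums of MGM noises nor combinations of repeated releases need be MGMs. *Which Gaussian mechanisms can $k$ participants obtain in $r$ rounds, if each of them only ever runs MGM?*

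In this work we answer the question for a fixed query under secure aggregation. The main idea is visible on square matrices. One MGM can mask all entries above the diagonal while adding bounded noise elsewhere. A second masks the entries below it. A third, working in another basis, masks the differences between diagonal entries. Only the trace survives, and after a change of basis the trace is a generic linear statistic.

Our contributions are threefold. First, three participants can imitate any Gaussian noise, and two cannot (Theorems 1 and 2). Second, we find the optimal order of the number of rounds (Theorem 3). Finally, we bound the loss of utility for every $k$ and $r$ (Theorem 4), and under collusion (Corollary 1).

## 2 Related Work

### 2.1 Primitive Mechanisms

Matrix normal noise was introduced for privacy in MVG [2] and developed in [1], [3]. Unrestricted covariances are optimized in the Matrix Mechanism [5] and by Nikolov and Tang [6], who show that the best Gaussian noise is nearly optimal among unbiased mean estimators. HDMM [7] and its successors [8], [9] combine several structured measurements of a histogram. A union of Kronecker measurements corresponds to our case $k=1$.

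### 2.2 Distributed Noise

Generating noise as a sum of shares goes back to [10], and is combined with secure aggregation [11] in [12]. There the shares are isotropic. We use shares with different covariances to leave the class to which each share belongs. We know of no earlier study of what aggregation and repetition generate together from Kronecker noise.

### 2.3 Separability

Song and Hero [13] study which covariances are sums of positive Kronecker products, a property known as separability. Theorem 2 is an elementary relative of Cariello's theorem that states of operator Schmidt rank two are separable; see [14]. Our one-round losses $m^2$ for $k=1$ and $m$ for $k\ge m$ are real analogues of known bounds on max-information [15] and robustness of entanglement [16]. We claim no novelty for these two endpoints. The lower bounds borrow a determinantal identity [17] and the shrinking step of Frequent Directions [18].

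## 3 Preliminaries

We assume $2\le m\le n$, put $N=mn$, and identify $\mathbb R^{m\times n}$ with $\mathbb R^N$ so that $uv^\top$ is the *product vector* $u\otimes v$. The letters $c,C$ denote positive absolute constants.

**TABLE 1: Notations**

| Symbol | Meaning |
|---|---|
| $k,\ r,\ \kappa$ | participants, rounds, and $\min\{k,m\}$ |
| $[x]$ | the matrix $xx^\top$, for a vector $x$ |
| PSD, PD | positive semidefinite, positive definite |
| $P$ | a precision (inverse covariance) matrix |
| $V_J$ | the rows of $V$ indexed by $J$ |

### 3.1 Differential Privacy

A mechanism $\mathbf M$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathbf M(X)\in\mathcal O)\le e^\epsilon\Pr(\mathbf M(X')\in\mathcal O)+\delta$ for all adjacent datasets $X,X'$ and all events $\mathcal O$. The *sensitivity set* $K$ of $f$ consists of the differences $f(X)-f(X')$ over adjacent pairs. We assume that it is bounded. Every centered ellipsoid is the sensitivity set of a sum query under addition or removal of a record.

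**Lemma 1** ([4, Thm. 8], after whitening). *For $\epsilon>0$ and $0<\delta<1$ there is $\mu>0$ such that $f(X)+\mathcal N(0,P^{-1})$ is $(\epsilon,\delta)$-differentially private if and only if $\Delta^\top P\Delta\le\mu^2$ for all $\Delta\in K$.*

We rescale so that $\mu=1$, and call such a $P$ *private*.

### 3.2 Relevant Definitions and Lemmas

**Definition 1.** A matrix is *separable* if it is a finite sum of matrices $[u\otimes v]$.

Separable matrices form a closed convex cone, which contains $A\otimes B$ for all PSD $A,B$.

**Lemma 2.** *Let $F\in\mathbb R^{N\times s}$, and let $M(\lambda),S(\lambda)$ be PSD for $\lambda\ge1$. Suppose that $M(\lambda)F=0$, $M(\lambda)\succeq\lambda M(1)$ and $\ker M(1)=\operatorname{range}F$. Suppose also that $S(\lambda)\to S$ as $\lambda\to\infty$, with $F^\top SF=hI$ and $h>0$. Then $(M(\lambda)+S(\lambda))^{-1}\to FF^\top/h$.*

*Proof.* Write the matrix in blocks for $\operatorname{range}F$ and its orthogonal complement. The least eigenvalue of the second diagonal block tends to infinity, and the other blocks converge. Block inversion gives the limit $F(F^\top SF)^{-1}F^\top$. □

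**Lemma 3** (cf. [17]). *For any matrix $Y$, $(I+YY^\top)^{-1}$ is a convex combination of orthogonal projections whose kernels are spanned by columns of $Y$.*

*Proof.* For a set $\sigma$ of columns, let $d_\sigma$ be its Gram determinant and $\Pi_\sigma$ the projection onto its orthogonal complement. By Cauchy–Binet, $\det(I+YY^\top)=\sum_\sigma d_\sigma$. Appending a column $x$ gives
$$\det(I+YY^\top)\big(1+x^\top(I+YY^\top)^{-1}x\big)=\sum_\sigma d_\sigma(1+x^\top\Pi_\sigma x).$$
Subtract the first identity from the second. □

We also use basic facts about semialgebraic sets [19, §2.8]. Closures and semialgebraic images do not increase dimension, and a semialgebraic set with empty interior is nowhere dense.

## 4 Federated Matrix Gaussian Mechanism

In this section we define the model and prove the main theorem. The query $f(X)$ is the sum of the participants' local matrices. Each participant adds MGM noise, and secure aggregation reveals only the total.

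**Definition 2.** A *$(k,r)$-federation* consists of fixed PD matrices $A_{tl}\in\mathbb R^{m\times m}$ and $B_{tl}\in\mathbb R^{n\times n}$. It releases
$$y_t=f(X)+\sum_{l=1}^kZ_{tl},\qquad t=1,\dots,r,$$
with independent $Z_{tl}\sim\mathcal N(0,A_{tl}\otimes B_{tl})$. Its *precision* is
$$P=\sum_{t=1}^r\Sigma_t^{-1},\qquad \Sigma_t=\sum_{l=1}^kA_{tl}\otimes B_{tl}.\tag{1}$$
The set of these precisions is $\mathcal P_{k,r}$, and its closure is $\overline{\mathcal P}_{k,r}$.

The generalized least squares estimate $\hat y=P^{-1}\sum_t\Sigma_t^{-1}y_t$ has law $\mathcal N(f(X),P^{-1})$. The residuals $y_t-\hat y$ are independent of $\hat y$, and their law does not depend on $X$. Hence the federation and the Gaussian mechanism with precision $P$ are post-processings of each other.

For a set $H$ of participants, define $P_H$ by restricting $l$ to $H$ in (1). This is the precision seen by a server that learns the noise of everyone outside $H$.

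Three simple facts will be used without comment.

- $\mathcal P_{k,r}$ grows with $k$ and $r$, since a term can be split in halves. It is invariant under positive scaling and under congruence by invertible Kronecker products.
- $\overline{\mathcal P}_{k,r}$ consists of the sums of $r$ elements of $\overline{\mathcal P}_{k,1}$, since PSD summands of a bounded sum are bounded.
- Allowing PSD factors in (1), with every $\Sigma_t$ invertible, gives elements of $\overline{\mathcal P}_{k,r}$.

We now construct the masks. Let $F$ have columns $F_1,\dots,F_s\in\mathbb R^{m\times n}$. Call $F$ *generic on* a set $J$ of $e$ rows if the $se$ rows of $(F_1)_J,\dots,(F_s)_J$ are linearly independent. When $se\le n$, this holds for an open dense set of $F$.

**Lemma 4.** *Let $F$ be generic on $J$ and let $k\ge3$. For $l\le k$ and $\lambda\ge1$ there are PSD matrices with $A_l(\lambda)\otimes B_l(\lambda)=M_l(\lambda)+S_l(\lambda)$ such that:*

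1. *$M_l(\lambda)F=0$ and $M_l(\lambda)\succeq\lambda M_l(1)$;*
2. *$S_l(\lambda)$ has a limit $S_l$, and $F^\top S_lF=I$;*
3. *any three of the $M_l(1)$ have common kernel $\{V:V_J\in\operatorname{span}_j(F_j)_J\}$.*

*If $J$ contains all rows, the factors $A_l,B_l$ are PD.*

*Proof.* Say that an $e\times e$ matrix is *triangular* in a basis $p_1,\dots,p_e$ if it maps each $p_b$ into $\operatorname{span}(p_1,\dots,p_b)$. Consider the standard basis, its reversal, and a basis starting with the all-ones vector. A matrix triangular in the first two is diagonal. If it is also triangular in the third, it is scalar.

Thus the linear conditions for triangularity in three bases attain their maximal rank $e^2-1$ for one triple, and therefore for Zariski-generic triples. Fix $k$ bases of $\mathbb R^e$ such that only scalars are triangular in any three of them.

By genericity of $F$, there is an invertible $n\times n$ matrix $(Y_0\ Y_1\cdots Y_s)$, with $Y_1,\dots,Y_s\in\mathbb R^{n\times e}$, such that
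$$(F_i)_JY_j=\delta_{ij}I\quad(1\le i,j\le s),\qquad (F_i)_JY_0=0.$$
Let $(p_b)$ be the basis of participant $l$. Let $(p_a^*)$ be its dual basis, padded with zeros outside $J$. Set
$$A_l=\sum_{a=1}^e\lambda^a[p_a^*],\qquad B_l=\frac1e\sum_{j=1}^s\sum_{b=1}^e\lambda^{-b}[Y_jp_b]+Y_0Y_0^\top.\tag{2}$$
Then
$$A_l\otimes B_l=\frac1e\sum_{j,a,b}\lambda^{a-b}[p_a^*\otimes Y_jp_b]+A_l\otimes Y_0Y_0^\top.$$
Let $S_l(\lambda)$ collect the terms of the first sum with $a\le b$, and let $M_l(\lambda)$ be the rest. Since $\langle F_i,p_a^*\otimes Y_jp_b\rangle=\delta_{ij}\delta_{ab}$, claims 1 and 2 follow.

A matrix $V$ lies in $\ker M_l(1)$ exactly when $V_JY_0=0$ and every $V_JY_j$, $j\ge1$, is triangular in $(p_b)$. For three participants this means $V_JY_0=0$ and $V_JY_j=c_jI$ for some scalars $c_j$. Equivalently, $V_J=\sum_jc_j(F_j)_J$. The last assertion is clear from (2). □

**Theorem 1.** *Let $k\ge3$ and $r=\lceil N/\lfloor n/m\rfloor\rceil\le2m^2$. For every PD matrix $T$ and $0<\eta<1$, some $(k,r)$-federation satisfies*
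$$(1-\eta)\frac T{|H|}\preceq P_H\preceq\frac T{|H|}\qquad\text{for all }H\text{ with }|H|\ge3.$$

In words, every group of at least three behaves as if each member had added $\mathcal N(0,T^{-1})$ once.

*Proof.* Put $s=\lfloor n/m\rfloor$ and write $(1-\eta/2)T=\sum_{t\le r}F^{(t)}F^{(t)\top}$ with $F^{(t)}\in\mathbb R^{N\times s}$. Perturb the $F^{(t)}$ so that each is generic on the set of all rows, keeping the sum strictly between $(1-\eta)T$ and $T$. In round $t$, use the covariances (2) for $F^{(t)}$. By Lemmas 2 and 4,
$$P_H\to\frac1{|H|}\sum_tF^{(t)}F^{(t)\top}\qquad(\lambda\to\infty)$$
for each of the finitely many sets $H$. Take $\lambda$ large. □

## 5 Participants and Rounds

We next show that three participants are needed, and determine how many rounds they need.

### 5.1 Two Participants

**Theorem 2.** *For $k\le2$ and every $r$, all elements of $\overline{\mathcal P}_{k,r}$ are separable. Hence some Gaussian mechanisms cannot be approximated with any number of rounds.*

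*Proof.* It suffices to treat one round with $k=2$. Choose a basis $(u_i)$ with $u_i^\top A_1u_{i'}=\delta_{ii'}$ and $u_i^\top A_2u_{i'}=\alpha_i\delta_{ii'}$. Choose $(v_j)$ and $\beta_j$ likewise for $B_1,B_2$. Then
$$(A_1\otimes B_1+A_2\otimes B_2)^{-1}=\sum_{i,j}\frac{[u_i\otimes v_j]}{1+\alpha_i\beta_j},\tag{3}$$
which is separable. If $x\in\mathbb R^{m\times n}$ has rank two, the range of $[x]$ contains no nonzero product vector. So $[x]$ is not separable, and neither is $[x]+\eta I$ for small $\eta>0$. □

### 5.2 The Number of Rounds

More participants can release more statistics per round. The next lemma also holds for $m=1$.

**Lemma 5.** *Let $q\ge1$ and $e=1+\lceil(m-1)/q\rceil\le2+m/q$. Every PSD matrix lies in $\overline{\mathcal P}_{3q,\,2me}$.*

*Proof.* Cover the rows by $q$ sets $J$ of size $e$, each containing row 1. Let $s=\lfloor n/e\rfloor\ge n/(2e)$, and let $F\in\mathbb R^{N\times s}$ be generic on all these sets. Assign to each set three participants from Lemma 4.

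A matrix $V$ in the kernel of all the masks agrees on each $J$ with a combination of the $F_j$. The first rows of the $F_j$ are independent, so the coefficients are the same for all $J$. Thus the common kernel is $\operatorname{range}F$, and Lemma 2 gives $FF^\top/(3q)\in\overline{\mathcal P}_{3q,1}$.

By density, every PSD matrix of rank at most $s$ lies in $\overline{\mathcal P}_{3q,1}$. Every PSD matrix is a sum of $\lceil N/s\rceil\le2me$ such matrices. □

**Theorem 3.** *For $k\ge3$, let $R(k)$ be the least $r$ such that $\mathcal P_{k,r}$ contains every PD matrix. Then*
$$\max\Big\{\frac m8,\ \frac{m^2}{3k}\Big\}\le R(k)\le8m+\frac{20m^2}k.$$
*The lower bound holds even if $\mathcal P_{k,r}$ is only required to be dense in the PD matrices.*

*Proof.* Take $q=\lfloor k/3\rfloor\ge k/5$ in Lemma 5. The semialgebraic set $\mathcal P_{k,2me}$ is dense in the PD cone, so its interior is dense too. For a PD matrix $T$, the map $P\mapsto T-P$ is a homeomorphism of the open set $\{P:0\prec P\prec T\}$. Hence some $P$ and $T-P$ both lie in that interior. So $4me\le8m+20m^2/k$ rounds realize $T$ exactly.

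Now suppose that $\mathcal P_{k,r}$ is dense. Counting parameters gives $rk\,n(n+1)\ge N^2/2$, so $rk\ge m^2/3$.

For the other bound, let $\mathcal R$ be the closure of the set of orthogonal projections whose kernels are spanned by product vectors. It is compact and semialgebraic. Its dimension is at most $N(m+n-2)$, since at most $N$ product directions specify a kernel.

By Lemma 3, $(I+\tau\Sigma)^{-1}\in\operatorname{conv}\mathcal R$ for separable $\Sigma$ and $\tau>0$. By continuity, $P(P+\tau I)^{-1}\in\operatorname{conv}\mathcal R$ for all $P\in\overline{\mathcal P}_{k,1}$. Letting $\tau\to0$ puts the projection onto $\operatorname{range}P$ in $\operatorname{conv}\mathcal R$. Projections are extreme points of $\{Q:0\preceq Q\preceq I\}$, so this projection lies in $\mathcal R$.

Let $d=\lfloor N/2\rfloor$. The projection onto any $d$-dimensional subspace is a sum of $r$ elements of $\overline{\mathcal P}_{k,1}$. So the subspace contains the range of a member of $\mathcal R$ of some rank $\rho\ge d/r$. The $d$-dimensional subspaces containing a given $\rho$-dimensional one form a family of dimension $(d-\rho)(N-d)$. Therefore
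$$d(N-d)\le N(m+n-2)+(d-d/r)(N-d).$$
This gives $r\ge\dfrac{N^2-1}{8N(n-1)}\ge\dfrac m8$. □

## 6 Privacy and Utility

We now measure the loss when participants or rounds are too few. As in [1], the error of a precision $P$ on the task $W_1f(X)W_2^\top$ is
$$\mathbb E\|W_1(\hat y-f(X))W_2^\top\|_F^2=\operatorname{tr}\big((W_1^\top W_1\otimes W_2^\top W_2)P^{-1}\big).$$
Let $\mathrm{Err}_*$ be its infimum over all private PD matrices, and $\mathrm{Err}_{k,r}$ its infimum over private $P\in\mathcal P_{k,r}$. Since $K$ is bounded, allowing PD elements of $\overline{\mathcal P}_{k,r}$ does not change $\mathrm{Err}_{k,r}$: approximate, then rescale.

The *price* $\Gamma_{k,r}\ge1$ is the least number with $\mathrm{Err}_{k,r}\le\Gamma_{k,r}\mathrm{Err}_*$ for all $K,W_1,W_2$. It does not depend on $\epsilon$ or $\delta$.

**Theorem 4.** *Let $\kappa=\min\{k,m\}$.*

*(a) For one round, $m^2/\kappa\le\Gamma_{k,1}\le\kappa\lceil m/\kappa\rceil^2$.*

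*(b) For $k\le2$,*
$$\frac{c\,m^2}{\min\{r,m\}}\le\Gamma_{k,r}\le\frac{4m^2}{\min\{r,m\}}.$$

*(c) For $k\ge3$,*
$$c\Big(1+\frac{m^2}{\kappa r\ln N}\Big)\le\Gamma_{k,r}\le C\Big(1+\frac{m^2}{\kappa r}\Big).$$

The proof occupies Sections 6.1–6.4.

### 6.1 Upper Bounds

To prove $\Gamma_{k,r}\le\Gamma$, it suffices to find, for each PD matrix $\Sigma$, a PD matrix $P\in\overline{\mathcal P}_{k,r}$ with
$$P^{-1}\succeq\Sigma,\qquad\operatorname{tr}P^{-1}\le\Gamma\operatorname{tr}\Sigma.$$
Indeed, $P$ is private whenever $\Sigma^{-1}$ is. General tasks follow by congruence with $(W_1^\top W_1+\eta I)^{1/2}\otimes(W_2^\top W_2+\eta I)^{1/2}$, letting $\eta\to0$.

Partition the rows into $b$ blocks, and let $\Sigma^{(i)}$ be the corresponding diagonal blocks of $\Sigma$. By Cauchy–Schwarz,
$$\Sigma\preceq b\bigoplus_i\Sigma^{(i)}.\tag{4}$$
Disjoint groups of participants can serve different blocks in the same round, by padding their row covariances with zeros. Rows served by nobody get precision zero in the limit, if one participant adds $\lambda I$ on those rows to its row covariance and $\lambda\to\infty$.

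*One MGM per block.* Take $b=\min\{kr,m\}$ blocks of height at most $\lceil m/b\rceil$. For a block of height $w$, applying (4) to its single rows gives $\Sigma^{(i)}\preceq wI_w\otimes B_i$, where $B_i$ is the sum of the $n\times n$ diagonal blocks of $\Sigma^{(i)}$. This majorant has trace $w^2\operatorname{tr}\Sigma^{(i)}$. Assigning each block to its own (participant, round) pair yields
$$\Gamma_{k,r}\le b\lceil m/b\rceil^2\le4m^2/b.$$
This proves the upper bounds in (a) and (b). It also proves the one in (c) when $m=2$ or $\kappa r<102m$.

*A small federation per block.* In the remaining case, put
$$w=\min\Big\{m,\Big\lfloor\frac{\kappa r}{102m}\Big\rfloor\Big\},\qquad b=\lceil m/w\rceil\le\frac{2m}w,\qquad q=\min\{w,\lfloor\kappa/3\rfloor\}.$$
Use $b$ blocks of height at most $w$. By Lemma 5, each precision $(b\Sigma^{(i)})^{-1}$ needs $3q$ participants and at most $6w^2/q$ rounds. We serve $\lfloor\kappa/(3q)\rfloor\ge\kappa/(6q)$ blocks at a time. Since $w/q\le5m/\kappa$, the number of rounds is at most
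$$\Big(\frac{6qb}\kappa+1\Big)\frac{6w^2}q\le\frac{72mw}\kappa+\frac{30mw}\kappa\le r.$$
By (4), $\Gamma_{k,r}\le b\le\max\{1,408m^2/(\kappa r)\}$. □

### 6.2 Lower Bound for One Round

All lower bounds use identity matrices for $W_1,W_2$. For a matrix $G\in\mathbb R^{N\times s}$, they use the ellipsoid $K=\{\Delta:\Delta^\top(GG^\top+\gamma I)^{-1}\Delta\le1\}$, with $\gamma>0$ arbitrarily small. A precision $P$ is private exactly when $P^{-1}\succeq GG^\top+\gamma I$. Hence
$$\mathrm{Err}_*=\|G\|_F^2+N\gamma,\qquad\operatorname{tr}(G^\top PG)\le s\ \text{ for private }P.\tag{5}$$

For (a), take $s=1$ and $G=(I_m\ 0)\in\mathbb R^{m\times n}$. Let $\Sigma=\sum_lA_l\otimes B_l$ have a private inverse. Put $z=\Sigma^{-1}G$, viewed as a matrix, and set $D_l=A_l^{1/2}zB_l^{1/2}$ and $G_l=A_l^{1/2}D_lB_l^{1/2}$. Then $G=\sum_lG_l$ and $\sum_l\|D_l\|_F^2=\langle G,\Sigma^{-1}G\rangle\le1$.

Write $\|\cdot\|_p$ for the Schatten quasi-norm and $t_l=\operatorname{tr}A_l\operatorname{tr}B_l$. Hölder's inequality gives $\|G_l\|_1\le\|G_l\|_{2/3}\le t_l^{1/2}\|D_l\|_F$. As $\|\cdot\|_p^p$ is subadditive for $0<p\le1$ [21], the choices $p=2/3$ and $p=1$ give
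$$m\le\sum_lt_l^{1/3}\|D_l\|_F^{2/3}\le(k\operatorname{tr}\Sigma)^{1/3},\qquad m\le\sum_lt_l^{1/2}\|D_l\|_F\le(\operatorname{tr}\Sigma)^{1/2}.$$
So $\operatorname{tr}\Sigma\ge m^3/\kappa$, while $\|G\|_F^2=m$. □

### 6.3 Lower Bound for Two Participants

Call a matrix *$a$-flat* if it is a nonnegative combination of orthogonal projections of rank $a$. Let $\mathcal F_a$ be the convex cone generated by Kronecker products of two $a$-flat matrices. Thus $\mathcal F_1$ is the separable cone.

A *staircase sum* is a matrix $\sum_{(i,j)\in\mathcal D}[u_i]\otimes[v_j]$, where $\mathcal D\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ is closed under decreasing either coordinate.

**Lemma 6.** *Every staircase sum is an element of $\mathcal F_a$ plus a PSD matrix of rank at most $6an$.*

*Proof.* As in [18], add $[u_1],[u_2],\dots$ in turn to a remainder that starts at zero. If its rank reaches $2a$ at step $i$, let $A_i$ be the remainder with its eigenvalues capped at the $a$-th largest, and subtract $A_i$. Otherwise put $A_i=0$.

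For nonzero $A_i$, the eigenvalues of $aA_i/\operatorname{tr}A_i$ lie between 0 and 1 and sum to $a$, so $A_i$ is $a$-flat. Each subtraction lowers the rank by more than $a$. So there are at most $m/a$ subtractions, and $\sum_i\operatorname{rank}A_i\le2m$. Every initial sum of the terms $[u_i]-A_i$ is PSD of rank below $2a$.

Construct $B_j$ from the $v_j$ in the same way. The staircase sum equals
$$\sum_{\mathcal D}A_i\otimes B_j+\sum_{\mathcal D}([u_i]-A_i)\otimes[v_j]+\sum_{\mathcal D}A_i\otimes([v_j]-B_j).$$
Sum the second term over $i$ first, and the third over $j$ first. Both are PSD, of ranks at most $2an$ and $4am$. □

**Lemma 7.** *For $1\le a\le m$ there are $s\le Cn/a$ and $G\in\mathbb R^{N\times s}$ such that $\|G\|_F^2\le2sN$ and $\operatorname{tr}(G^\top QG)\ge(s/4)\operatorname{tr}Q$ for all $Q\in\mathcal F_a$.*

*Proof.* Let $s=\lceil C_0n/a\rceil$, and let $G$ have independent standard normal entries. Put $\psi(U,V)=\|(U\otimes V)^\top G\|_F$. For isometries $U\in\mathbb R^{m\times a}$ and $V\in\mathbb R^{n\times a}$, the variable $\psi^2$ is chi-squared with $sa^2$ degrees of freedom. So $0.9\le\psi/(a\sqrt s)\le1.1$, except with probability $2e^{-csa^2}$.

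The two sets of isometries have $1/20$-nets in operator norm, with at most $41^{2an}$ pairs in total. For large $C_0$, some $G$ satisfies the estimate on all these pairs and has $\|G\|_F^2\le2sN$.

Let $\psi_*$ be the maximum of $\psi$ over pairs of contractions. Since $\psi$ is a seminorm in each argument, the maximum is attained at isometries, and moving to the nets changes $\psi$ by at most $\psi_*/10$. Hence $\psi_*\le\frac{11}9a\sqrt s$, and $\psi\ge a\sqrt s/2$ for all isometries. This is the claim for $Q=UU^\top\otimes VV^\top$, and it extends by linearity. □

To prove (b), take $a=\max\{1,\lfloor m/(24r)\rfloor\}$ and $G$ from Lemma 7. Let $P\in\mathcal P_{2,r}$ be private. We claim that
$$P\preceq Q+L\preceq2P\quad\text{for some }Q\in\mathcal F_a\text{ and PSD }L\text{ of rank at most }N/2.$$
If $a=1$, take $Q=P$ and $L=0$. Otherwise, sort the $\alpha_i$ and $\beta_j$ in (3) increasingly, and replace $1+\alpha_i\beta_j$ by $\max\{1,\alpha_i\beta_j\}$. The terms with $\alpha_i\beta_j\le1$ form a staircase sum. So do the others, with the vectors $u_i/\sqrt{\alpha_i}$ and $v_j/\sqrt{\beta_j}$ in reverse order. Applying Lemma 6 to these $2r$ sums gives $\operatorname{rank}L\le12ran\le N/2$, as claimed.

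By Lemma 7 and (5), $\operatorname{tr}Q\le8$. For an orthonormal basis $(x_i)$ of $\ker L$,
$$\operatorname{tr}P^{-1}\ge\sum_i\frac1{x_i^\top Px_i}\ge\frac{(N/2)^2}{\operatorname{tr}Q}\ge\frac{N^2}{32}.$$
Thus $\Gamma_{1,r}\ge\Gamma_{2,r}\ge N/(64s)\ge cma$. Finally, $a\ge m/(48\min\{r,m\})$. □

### 6.4 Lower Bound for Many Participants

Since $\Gamma_{k,r}\ge1$, it suffices to prove $\Gamma_{k,r}\ge cm^2/(\kappa r\ln N)$ when $r\le N/20$. Let $\mathcal Q$ be the family of matrices $(I+YY^\top)^{-1}$, where
$$Y=\begin{cases}(U_1\otimes V_1\ \cdots\ U_k\otimes V_k),\quad U_l\in\mathbb R^{m\times m},\ V_l\in\mathbb R^{n\times n},&k\le m,\\ (u_1\otimes v_1\ \cdots\ u_N\otimes v_N),\quad u_i\in\mathbb R^m,\ v_i\in\mathbb R^n,&k>m.\end{cases}$$
It has $D\le2\kappa n^2$ parameters. For $P_t\in\mathcal P_{k,1}$ and $\tau>0$, the matrix $Q_t=P_t(P_t+\tau I)^{-1}$ lies in the closed convex hull of $\mathcal Q$. This is immediate for $k\le m$. For $k>m$ it follows from Lemma 3, since scaling $Y$ to infinity gives the projection with kernel $\operatorname{range}Y$.

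We first discretize $\mathcal Q$. By the Warren-type bound [20, Thm. 6.2.1], $M$ polynomials of degree at most $d$ in $D$ variables, with $M\ge D\ge2$, have at most $(50dM/D)^D$ sign patterns. Apply this to the polynomials
$$\det(I+YY^\top)\,(Q_{ij}-\ell/N^2),\qquad i,j\le N,\quad \ell\in\mathbb Z,\ |\ell|\le N^2,$$
which have degree at most $4N$. One representative per pattern gives a $(1/N)$-net $\mathcal Q_0\subseteq\mathcal Q$ in operator norm, with $\ln(4|\mathcal Q_0|)\le\Lambda:=C\kappa n^2\ln N$.

Let $G$ be standard normal with $s=\lceil16r\Lambda/N\rceil$ columns. For $0\preceq Q\preceq I$,
$$\mathbb E\,e^{-\operatorname{tr}(G^\top QG)/2}=\det(I+Q)^{-s/2}\le e^{-s\operatorname{tr}Q/4}.$$
By Markov's inequality and a union bound, some $G$ with $\|G\|_F^2\le2sN$ satisfies $\operatorname{tr}Q\le\frac2s\operatorname{tr}(G^\top QG)+4\Lambda/s$ on $\mathcal Q_0$. Passing from the net to $\mathcal Q$ costs at most $1$ on the left and $4$ on the right. Therefore
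$$\operatorname{tr}Q\le\frac2s\operatorname{tr}(G^\top QG)+\frac N{4r}+5\tag{6}$$
holds on $\mathcal Q$, and hence on its closed convex hull.

Let $P=\sum_tP_t\in\mathcal P_{k,r}$ be private, and take $\tau=8/N$. Using $Q_t\preceq P_t/\tau$, (5) and (6), we obtain
$$\operatorname{tr}P(P+\tau I)^{-1}=\sum_t\operatorname{tr}P_t(P+\tau I)^{-1}\le\sum_t\operatorname{tr}Q_t\le\frac2\tau+\frac N4+5r\le\frac{3N}4.$$
The left side equals $N-\tau\operatorname{tr}(P+\tau I)^{-1}$. So $\operatorname{tr}P^{-1}\ge N/(4\tau)=N^2/32$, and
$$\Gamma_{k,r}\ge\frac N{64s}\ge\frac{c\,m^2}{\kappa r\ln N}.$$
This completes the proof of Theorem 4. □

### 6.5 Collusion

**Corollary 1.** *Allow any number of rounds, and require $P_H$ to be private for every set $H$ of $h$ out of the $k$ participants.*

1. *If $h\ge3$, the infimum of the error is $(k/h)\mathrm{Err}_*$ for all $K,W_1,W_2$. Independent Gaussian shares with arbitrary covariances do no better.*
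2. *If $h\le2$, the infimum is at least $cm(k/h)\mathrm{Err}_*$ for some $K$ and the identity task.*

*Proof.* Each $\Sigma_t$ is $k/h$ times the average over $H$ of the covariance contributed by $H$. By operator convexity of inversion, $P\preceq(h/k)\bar P$, where $\bar P$ is the average of the $P_H$ and is private. So the error is at least $(k/h)\mathrm{Err}_*$, whatever the covariances of the shares.

For $h\ge3$, apply Theorem 1 with $T$ equal to $h$ times a nearly optimal private precision. For $h\le2$, the matrix $\bar P$ is separable by Theorem 2. The case $a=1$ of Section 6.3 used only separability and privacy, so it applies to $\bar P$. □

## 7 Comparison with Other Mechanisms

Table 2 compares classes of noise, each with its covariances chosen optimally under the exact privacy condition. The gaps therefore cannot be closed by sharper calibration.

**TABLE 2: Worst-case error relative to the optimal Gaussian mechanism**

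| Mechanism | Ratio |
|---|---|
| One matrix normal release [1], [2], [3] | $m^2$ |
| $r$ Kronecker releases, as in [7] | $\Theta(m^2/\min\{r,m\})$ |
| Two participants, $r$ rounds | $\Theta(m^2/\min\{r,m\})$ |
| $k$ participants, one round | $\Theta(m^2/\kappa)$ |
| $k\ge3$ participants, $r$ rounds | $1+m^2/(\kappa r)$, up to a factor $O(\ln N)$ |
| $k\ge3$ and $r\ge8m+20m^2/k$ | $1$ |

Aggregation alone and repetition alone each stop at a ratio of order $m$. Together they reach the optimum of [5], [6]. The gain also needs both modes of MGM. If every column covariance is the identity, as in the unimodal mechanisms UDN and IDN of [1], then (1) has the form $A\otimes I$, and the federation is equivalent to a single release.

These results concern expressive power. The masks in (2) have a dynamic range exponential in the block height, and we claim no computational advantage over sampling a general Gaussian directly. The lower bounds apply to covariances fixed in advance and to the unbiased estimate $\hat y$.

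## 8 Conclusion

Under aggregation and repetition, MGM generates every Gaussian mechanism exactly when there are at least three participants, and it then needs $\Theta(m+m^2/k)$ rounds. With two participants, a worst-case loss of order $m$ remains however many rounds are used. One gap is left open: we do not know whether the factor $\ln N$ in Theorem 4(c) can be removed.
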